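# A short proof of first order optimality conditions for vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the first order necessary conditions of Graña Drummond, Iusem and Svaiter for weak Pareto minimizers. The problem is finite dimensional, the orders come from closed convex cones with nonempty interior, the data are differentiable at the minimizer, and the constraints are cone-convex and satisfy Slater's condition. All the multipliers are obtained from one elementary observation, used twice: among the centers of unit balls contained in a convex cone, one of least norm lies in the dual cone. We invoke no separation theorem, theorem of the alternative, bipolar theorem or continuity of derivatives. We also include the converse for cone-convex objectives, and two examples.

**Key words:** Vector optimization, weak Pareto minimizers, cone constraints, Lagrange multipliers, Slater's condition.

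## 1. Introduction

This paper concerns the existence of multipliers in vector optimization with cone constraints. Let $U,V_0,\dots,V_p$ be finite dimensional real inner product spaces, and let $K_i\subset V_i$ $(0\le i\le p)$ be closed convex cones with nonempty interior. For $u,v\in V_i$, write $u\preceq v$ when $v-u\in K_i$, and $u\prec v$ when $v-u\in\operatorname{int}(K_i)$. Given $f:U\to V_0$ and $g_i:U\to V_i$ $(1\le i\le p)$, we call (P) the problem

$$\min f(x)\qquad\text{s.t.}\quad g_i(x)\preceq0\quad(1\le i\le p).$$

A solution is a weak Pareto minimizer, that is, a feasible $\bar x$ such that $f(x)\prec f(\bar x)$ fails for every feasible $x$.

Graña Drummond, Iusem and Svaiter [5, Theorem 2] proved that solutions satisfy a system of Karush-Kuhn-Tucker type, provided that the data are differentiable, each $g_i$ is $K_i$-convex and Slater's condition holds. Besides multipliers for the constraints, their system involves a vector $z_0$ lying both in $K_0$ and in its dual cone. Their proof rests on a conical Farkas lemma. It uses two separations, the bipolar theorem, a description of the interior of a dual cone, and the continuity of the derivative of a differentiable cone-convex map.

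The shortest earlier route known to us goes through the Fritz John rule (see [10, Section 9.4] for real-valued objectives and [9, Chapter 7] for vector-valued ones). One linearizes the problem, applies a separation theorem, and specializes the separating inequality to obtain signs, complementarity and stationarity. Slater's condition then excludes the degenerate case, and a further result, such as [5, Proposition 4(ii)], supplies $z_0$. Other proofs of conic multiplier rules replace separation by different tools. Haeser and Santos [6] treat real-valued objectives and continuously differentiable data by penalization, differentiating the squared distance to a cone and passing to convergent subsequences. Ivanov [8] uses Kakutani's fixed point theorem.

Our proof simplifies the Fritz John route in two ways. First, the separation theorem and the result which supplies $z_0$ are both replaced by a single lemma, whose proof takes a few lines and needs only the existence of a point of least norm in a closed set. Second, we apply this lemma to a cone containing a linear subspace which records both the values and the derivatives of the data. Complementarity and stationarity then amount to orthogonality to that subspace.

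The contribution is this arrangement; the theorem and the separate ingredients are known. The statement of our lemma is a dual form of [5, Proposition 4(ii)]. Results on the intersection of a cone with its dual go back to Gaddum [4], and their link with theorems of the alternative is developed in [3] by means of separation. The point which we select is, up to scale, the incenter of the cone, studied by Henrion and Seeger [7], and we treat it by the usual variational argument for nearest points. Grouping $f-f(\bar x)$ with the constraints is a classical device (see, e.g., [8]). So is adding the multiples of the constraint value to the cone (see [2], [11]). The final normalization of $z_0$ is taken from [5].

Section 2 contains the lemma and three elementary facts on cone orders. In section 3 we state the optimality conditions and prove necessity and then sufficiency. Section 4 illustrates the construction, and section 5 comments on the hypotheses.

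In what follows, a convex cone is a nonempty set, not necessarily closed, which is stable under sums and multiplication by nonnegative scalars. The dual of a convex cone $C$ is $C^*=\{z:\langle z,c\rangle\ge0\text{ for all }c\in C\}$. Product spaces carry the sum of the inner products of their factors.

## 2. Preliminary results

Let $V$ be a finite dimensional real inner product space. If $K\subset V$ is a closed convex cone with nonempty interior, a map $h:U\to V$ is called *$K$-convex* when

$$h((1-t)x+tx')\preceq(1-t)h(x)+th(x')$$

for all $x,x'\in U$ and $t\in[0,1]$. We record three standard facts about the order induced by such a cone.

**Proposition 1.**

*i) If $u\prec0$, $v\preceq0$, $\alpha>0$ and $\beta\ge0$, then $\alpha u+\beta v\prec0$.*

*ii) If $0\ne z\in K^*$ and $v\in\operatorname{int}(K)$, then $\langle z,v\rangle>0$.*

*iii) If $h$ is $K$-convex and differentiable at $\bar x$, then $dh(\bar x)(x-\bar x)\preceq h(x)-h(\bar x)$ for all $x\in U$.*

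*Proof.* i) The vector $-\alpha u-\beta v$ lies in $\alpha\operatorname{int}(K)-\beta v$, which is an open subset of $K$.

ii) For small $\varepsilon>0$ we have $v-\varepsilon z\in K$, so $\langle z,v\rangle\ge\varepsilon\|z\|^2$.

iii) For $t\in(0,1]$, $K$-convexity gives $t^{-1}[h(\bar x+t(x-\bar x))-h(\bar x)]\preceq h(x)-h(\bar x)$. Let $t\downarrow0$ and use that $K$ is closed. □

The following lemma produces all the multipliers.

**Lemma 1.** *If $C\subset V$ is a convex cone with nonempty interior, then there exists $w\in\operatorname{int}(C)\cap C^*$. If $C\ne V$, then $w\ne0$.*

*Proof.* Let $S$ be the set of centers of the open unit balls contained in $C$. It is nonempty, by scaling. It is closed, because its complement is the union of the open unit balls centered outside $C$. Hence $S$ has a point $w$ of least norm, and $w\in\operatorname{int}(C)$. For $c\in C$ and $t>0$ we have $w+tc\in S$, because $C+tc\subset C$. Therefore

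$$0\le\|w+tc\|^2-\|w\|^2=2t\langle w,c\rangle+t^2\|c\|^2.$$

Dividing by $t$ and letting $t\downarrow0$, we get $w\in C^*$. Finally, a cone having $0$ in its interior is the whole space. □

## 3. First order optimality conditions

The conditions of [5] for a point $\bar x\in U$ and vectors $z_i\in V_i$ $(0\le i\le p)$ are the following:

$$df(\bar x)y+\Big(\sum_{i=1}^p\langle z_i,dg_i(\bar x)y\rangle\Big)z_0\notin\operatorname{int}(K_0)\quad\forall\,y\in U\qquad\text{Lagrangian condition,}\tag{1}$$

$$g_i(\bar x)\preceq0\quad(1\le i\le p)\qquad\text{primal feasibility,}\tag{2}$$

$$z_0\in K_0\cap K_0^*,\qquad z_i\in K_i^*\quad(1\le i\le p)\qquad\text{dual feasibility,}\tag{3}$$

$$\langle z_i,g_i(\bar x)\rangle=0\quad(1\le i\le p)\qquad\text{complementarity.}\tag{4}$$

The next result contains Theorem 2 of [5]. We need differentiability only at $\bar x$, and we do not need the standing assumption $\operatorname{int}(K_i^*)\ne\emptyset$ of that paper.

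**Theorem 1.** *Let $\bar x$ be a solution of (P), and suppose that*

*i) $f,g_1,\dots,g_p$ are differentiable at $\bar x$;*

*ii) $g_i$ is $K_i$-convex $(1\le i\le p)$;*

*iii) (Slater's condition) some $\hat x\in U$ satisfies $g_i(\hat x)\prec0$ $(1\le i\le p)$.*

*Then (1)–(4) hold for some $z_i\in V_i$ $(0\le i\le p)$, with $z_0\in\operatorname{int}(K_0)$.*

*Proof.* Condition (2) holds because $\bar x$ is feasible. Order $V=V_0\times\dots\times V_p$ by $K=K_0\times\dots\times K_p$, and define

$$G(x)=\big(f(x)-f(\bar x),\,g_1(x),\dots,g_p(x)\big),\qquad L=\{dG(\bar x)y+sG(\bar x):y\in U,\ s\in\mathbb R\}.$$

Since $\bar x$ solves (P), we have $G(\bar x)\preceq0$, and no $x$ satisfies $G(x)\prec0$.

The subspace $L$ contains no $v\prec0$. Indeed, for $v=dG(\bar x)y+sG(\bar x)$ we have

$$G(\bar x+ty)=(1-ts)\,G(\bar x)+t\,\big(v+o(1)\big)\qquad(t\downarrow0),\tag{5}$$

so that $v\prec0$ would give $G(\bar x+ty)\prec0$ for small $t>0$, by Proposition 1(i).

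It follows that the convex cone $C=K+L$, which has nonempty interior, misses $-\operatorname{int}(K)$. Thus $C\ne V$, and Lemma 1 yields a nonzero $w=(w_0,z_1,\dots,z_p)\in C^*$. Since $K\subset C$, we have $w_0\in K_0^*$ and $z_i\in K_i^*$ $(1\le i\le p)$. Since $C$ contains the subspace $L$, the vector $w$ is orthogonal to $L$, which means that

$$\sum_{i=1}^p\langle z_i,g_i(\bar x)\rangle=0,\qquad\langle w_0,df(\bar x)y\rangle+\sum_{i=1}^p\langle z_i,dg_i(\bar x)y\rangle=0\quad\forall\,y\in U.\tag{6}$$

The terms of the first sum are nonpositive, so (4) holds.

If $w_0$ were zero, some $z_i$ would be nonzero. Then Slater's condition, Proposition 1(ii)–(iii) and (6) would give

$$0>\sum_{i=1}^p\langle z_i,g_i(\hat x)\rangle\ge\sum_{i=1}^p\langle z_i,\,g_i(\bar x)+dg_i(\bar x)(\hat x-\bar x)\rangle=0.\tag{7}$$

Hence $w_0\ne0$, and so $\langle w_0,\cdot\rangle$ is positive on $\operatorname{int}(K_0)$.

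Now apply Lemma 1 to $K_0$ to obtain $z_0\in\operatorname{int}(K_0)\cap K_0^*$, and rescale it so that $\langle w_0,z_0\rangle=1$. This completes (3). By the second equation in (6), the vector in (1) is orthogonal to $w_0$ for every $y$. Therefore it is not in $\operatorname{int}(K_0)$, which proves (1). □

For completeness we add the converse, Theorem 3 of [5]. The argument is the one given there, in condensed form.

**Theorem 2.** *Suppose that $f$ is $K_0$-convex, that $g_i$ is $K_i$-convex $(1\le i\le p)$, and that these maps are differentiable at $\bar x$. If (1)–(4) hold for some $z_0,\dots,z_p$, then $\bar x$ solves (P).*

*Proof.* The point $\bar x$ is feasible by (2). Suppose that a feasible $x$ satisfies $f(x)\prec f(\bar x)$, and put $y=x-\bar x$. By Proposition 1(iii), (3) and (4),

$$df(\bar x)y\preceq f(x)-f(\bar x)\prec0,\qquad\langle z_i,dg_i(\bar x)y\rangle\le\langle z_i,g_i(x)\rangle\le0\quad(1\le i\le p).$$

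Since $z_0\in K_0$, Proposition 1(i) shows that the vector in (1) lies in $-\operatorname{int}(K_0)$. Then (1) fails at $-y$, a contradiction. □

## 4. Examples

The first example shows why Lemma 1 is applied a second time. Take $U=V_0=\mathbb R^2$, $K_0=\{v:v_1\ge2|v_2|\}$, $p=1$, $V_1=\mathbb R$, $K_1=[0,\infty)$, and

$$f(x)=x,\qquad g_1(x)=-x_1-x_2.$$

The point $\bar x=0$ is a solution, and $\hat x=(1,0)$ is a Slater point. Here $L$ is the plane orthogonal to $(1,1,1)$, and $C$ is the halfspace $\{v:v_1+v_2+v_3\ge0\}$. Up to a positive factor, $w_0=(1,1)$ and $z_1=1$. Since $w_0\notin K_0$, we cannot obtain $z_0$ by normalizing $w_0$. Lemma 1 applied to $K_0$ gives $(\sqrt5,0)$, which rescales to $z_0=(1,0)$. The vector in (1) becomes $(-y_2,y_2)$, which is never in $\operatorname{int}(K_0)$.

The second example shows that $C$ need not be closed. Take $U=V_0=\mathbb R$, $K_0=[0,\infty)$ and $p=1$. Let $V_1$ be the space of symmetric $2\times2$ matrices with the trace inner product, and $K_1$ the positive semidefinite cone. For

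$$f(x)=x,\qquad g_1(x)=\operatorname{diag}(-x,-1),$$

the solution is $\bar x=0$, and $\hat x=1$ is a Slater point. A direct computation gives

$$C=\{(a,M):a+M_{11}>0\}\ \cup\ \{(a,M):a+M_{11}=0,\ M_{12}=0\}.$$

This cone is not closed, but the set $S$ of Lemma 1 is the closed halfspace $a+M_{11}\ge\sqrt2$. Its point of least norm is a positive multiple of $(1,\operatorname{diag}(1,0))$. After rescaling we get $z_0=1$ and $z_1=\operatorname{diag}(1,0)$, and the vector in (1) vanishes identically.

## 5. Final Remarks

In the proof of Theorem 1, optimality of $\bar x$ is used only along the short segments in (5), so a local solution suffices. Assumptions (ii) and (iii) are used only in (7). They can therefore be replaced by the existence of $\hat y\in U$ with

$$g_i(\bar x)+dg_i(\bar x)\hat y\prec0\qquad(1\le i\le p).$$

This removes the convexity of the constraints, as conjectured after Theorem 2 in [5]; the same extension also follows from the classical Fritz John rule. Differentiability at $\bar x$ is kept, since it is needed to write (1).

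The argument does depend on the cones having nonempty interior and on the spaces being finite dimensional. In particular, it does not cover equality constraints, which the penalty proof in [6] allows for real-valued objectives. For multiplier rules in infinite dimensional spaces we refer to [1] and [9].
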